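# A short convergence proof for rigid formation control with quantized distance measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the local convergence theorem of Sun, Garcia de Marina, Anderson and Cao for gradient formation control with quantized distance errors. Near an infinitesimally and minimally rigid target, every Filippov solution stops in finite time at an approximately correct shape under uniform quantization, and converges exponentially to a correct shape under logarithmic quantization. The proof shows that a suitable mean of the distance errors decreases at least in proportion to the distance travelled. This one estimate holds for every nonzero, nondecreasing, odd quantizer, and it requires no generalized gradients, invariance principle or reduced error system. It also gives the local results for the binary and the asymmetric uniform quantizer, including the known settling time bound in the binary case.

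## 1 Introduction

Digital sensors report rounded values, and the effect of rounding on feedback has been studied both for single systems [2] and for networks [3, 4]. In rigid formation control, agents regulate some of their mutual distances in order to reach a prescribed shape. For exact measurements, local convergence is well understood [5, 6, 7]. Quantization makes the vector field discontinuous, so the smooth arguments no longer apply directly.

Sun, Garcia de Marina, Anderson and Cao [1] treated the quantized problem for infinitesimally and minimally rigid targets. Their main result [1, Theorem 1] is that the formation converges locally to a static shape. The shape is correct for a logarithmic quantizer, and correct to within half a quantization step on each edge for a uniform quantizer.

Their proof first reduces the dynamics to an autonomous system for the distance errors, using [8]. It then shows that an energy function is regular in Clarke's sense, following [4], estimates its set-valued Lie derivative, and applies the nonsmooth invariance principle of [9] to each quantizer. The binary quantizer receives a second proof, which also uses the finite-time Lyapunov theorem of [10]. We know of no later simplification of these proofs.

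The purpose of this paper is to replace these steps with one calculation. Let $q$ be the quantizer, $\Phi$ its primitive, $p$ the vector of positions, and $e_1,\dots,e_m$ the distance errors. Define a mean error $r$ by $m\Phi(r)=\sum_k\Phi(e_k)$. Some edge has an error of size at least $r$, and near a minimally rigid target the forces on the edges cannot cancel. These two facts give

$$-\dot r\ \ge\ \frac{\sigma}{m}\|\dot p\|\ \ge\ \frac{\sigma^2}{m}\,q(r^-)$$

until the formation stops, where $\sigma>0$ depends only on the geometry. The first inequality bounds the length of the trajectory, so the agents stay near the target and their positions converge. The second identifies the limit and gives the rate. As in [1], the results are local.

Several ingredients are borrowed. The energy $\sum_k\Phi(e_k)$ comes from [1]. Our Lemma 2 is the scalar case of the convex chain rule of Brezis [11, Lemma 3.3]. Bounding length by a function of the energy is the method of Łojasiewicz and Kurdyka [12, 13]; see [14] for the resulting confinement argument and [15] for comparison with scalar dynamics. The closest precedent for our choice of $r$ is the rule of Wang and Wang for separable sums [16, Theorem 3.8], which extends work of Li and Pong [17] and also divides the energy by the number of summands. That rule assumes strictly concave desingularizing functions, whereas $\Phi^{-1}$ is piecewise linear for a step quantizer. Our contribution is the direct argument for quantized formations, which invokes none of these results.

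Section 2 fixes the setting, and Section 3 proves the main theorem. Sections 4 and 5 deduce the binary and asymmetric cases. Section 6 gives two examples, and Section 7 concludes.

## 2 Background and preliminaries

### 2.1 Notations

The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the usual sum and maximum norms. The one-sided limits of a monotone function $q$ at $x$ are $q(x^-)$ and $q(x^+)$. Scalar functions act on vectors componentwise.

### 2.2 Graph rigidity

Let $\mathcal G$ be an undirected graph with $n$ vertices and $m\ge1$ edges. Agent $i$ has position $p_i\in\mathbb R^d$, where $d\in\{2,3\}$, and $p\in\mathbb R^{dn}$ stacks the positions. For the $k$th edge $(i,j)$, with desired length $d_k>0$, put

$$e_k(p)=\|p_j-p_i\|-d_k .$$

A *target* is a configuration with $e=0$. By the triangle inequality,

$$\|e(p)-e(p')\|_\infty\le\sqrt2\,\|p-p'\|. \tag{1}$$

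Let $N$ be the open set of configurations in which no two adjacent agents coincide. On $N$ the map $e$ is smooth. Its Jacobian $J(p)$ is the rigidity matrix with each row divided by the length of the corresponding edge.

A configuration $p^*$ is *infinitesimally and minimally rigid* if its rigidity matrix has rank $m$ and $m=dn-d(d+1)/2$. No row then vanishes, so $p^*\in N$ and $J(p^*)$ has full row rank. By continuity, there are $\varepsilon,\sigma>0$ such that the closed ball $U$ of radius $\varepsilon$ about $p^*$ lies in $N$, and every $p\in U$ satisfies

$$\|J(p)^\top v\|\ge\sigma\|v\|\qquad\text{for all }v\in\mathbb R^m. \tag{2}$$

### 2.3 Quantizer functions

For $\delta>0$, the *uniform* and *logarithmic* quantizers are

$$q_u(x)=\delta\lfloor x/\delta\rceil,\qquad q_l(x)=\operatorname{sign}(x)\exp\big(q_u(\ln|x|)\big),\quad q_l(0)=0,$$

where $\lfloor\cdot\rceil$ rounds to the nearest integer, with ties rounded down. Both belong to the following class.

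**Definition 1.** A function $q:\mathbb R\to\mathbb R$ is *admissible* if it is nondecreasing and not identically zero, $q(0)=0$, and $q(-x)=-q(x)$ at every continuity point $x$.

For an admissible $q$, set

$$a=\sup\{x\ge0:q(x)=0\},\qquad K(x)=[q(x^-),q(x^+)],\qquad \Phi(x)=\int_0^xq(s)\,ds .$$

Thus $a$ is the half-width of the dead zone, and $K(-x)=-K(x)$. The function $\Phi$ is even and locally Lipschitz, and it vanishes exactly on $[-a,a]$. For each $x>a$, its slope on $[x,\infty)$ is at least $q(x)>0$. Hence its restriction to $[a,\infty)$ has a continuous increasing inverse $\Phi^{-1}:[0,\infty)\to[a,\infty)$, which is locally Lipschitz on $(0,\infty)$.

### 2.4 Filippov solutions

Let $X$ be a measurable, locally bounded vector field on $N$. As in [1], a *solution* of $\dot p=X(p)$ is a locally absolutely continuous curve that satisfies, for almost every $t$,

$$\dot p\in\mathcal F[X](p):=\bigcap_{s>0}\ \bigcap_{S\text{ null}}\overline{\operatorname{co}}\,X\big(\mathbb B(p,s)\setminus S\big).$$

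We use the basic existence and continuation theorem [18, §7]: a solution starts from every point of $N$, and a maximal solution that stays in a compact subset of $N$ is defined for all $t\ge0$. Solutions are locally Lipschitz because $X$ is locally bounded. Uniqueness is not needed.

## 3 Formation control with quantized measurements

### 3.1 Quantized formation controllers

In the controller of [1], each edge $k$ joining $i$ to a neighbor $j$ contributes $q(e_k)\,(p_j-p_i)/\|p_j-p_i\|$ to the velocity of agent $i$. In stacked form,

$$\dot p=X(p):=-J(p)^\top q\big(e(p)\big). \tag{3}$$

Throughout this section $q$ is admissible. We write

$$F=\{e\in\mathbb R^m:\|e\|_\infty\le a\},\qquad V(p)=\sum_{k=1}^m\Phi\big(e_k(p)\big).$$

### 3.2 Properties of the solutions

**Lemma 1.** *Along any solution of (3), for almost every $t$ there is $u\in\mathbb R^m$ such that*

$$\dot p=-J^\top u,\qquad u_k\in K(e_k)\quad(k=1,\dots,m). \tag{4}$$

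*Proof.* Fix $p\in N$. The set $C=\{-J(p)^\top u:u_k\in K(e_k(p))\}$ is compact and convex. The maps $e$ and $J$ are continuous, and $\operatorname{dist}(q(y),K(x))\to0$ as $y\to x$. Hence $\operatorname{dist}(X(p'),C)\to0$ as $p'\to p$. For every $\gamma>0$, the closed $\gamma$-neighborhood of $C$ is convex and therefore contains $\mathcal F[X](p)$. So $\mathcal F[X](p)\subseteq C$. ∎

**Lemma 2.** *If $x(t)$ is a locally Lipschitz real function, then for almost every $t$,*

$$\frac{d}{dt}\Phi(x(t))=w\,\dot x(t)\qquad\text{for every }w\in K(x(t)).$$

*Proof.* Both $x$ and $\Phi\circ x$ are differentiable at almost every $t$. Fix such a $t$, and let $w\in K(x(t))$. Monotonicity of $q$ gives $\int_{x(t)}^y(q(s)-w)\,ds\ge0$ for all $y$. Thus $\tau\mapsto\Phi(x(\tau))-wx(\tau)$ has a minimum at $\tau=t$, and its derivative there is zero. ∎

Apply Lemma 2 to each $e_k$, with $w=u_k$. Along every solution of (3) we obtain

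$$\dot V=u^\top\dot e=u^\top J\dot p=-\|\dot p\|^2\qquad\text{a.e.} \tag{5}$$

### 3.3 Convergence analysis

Define the *mean error* by

$$r=\Phi^{-1}(V/m).$$

It is continuous in $p$, and $r=a$ exactly when $e\in F$. Since $V/m\le\Phi(\|e\|_\infty)$,

$$a\le r\le\max\{a,\|e\|_\infty\}. \tag{6}$$

We write $r(t)$ and $e(t)$ for the values along a solution.

**Theorem 1.** *Let $q$ be admissible. Let $p^*$ be infinitesimally and minimally rigid with $e(p^*)\in F$; the latter condition holds whenever $p^*$ is a target. Take $\varepsilon,\sigma,U$ from Section 2.2 and put*

$$\eta=\frac{\varepsilon}{1+\sqrt2\,m/\sigma}.$$

*Then every maximal solution of (3) with $\|p(0)-p^*\|<\eta$ is defined for all $t\ge0$, stays in $U$, and converges to a configuration $p_\infty$ with $e(p_\infty)\in F$. Moreover:*

*(a) If $q(a^+)>0$, then $p(t)=p_\infty$ for all $t\ge \dfrac{m\,(r(0)-a)}{\sigma^2q(a^+)}$.*

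*(b) If $q(x)\ge cx$ for all $x\ge0$, where $c>0$, then $\|p(t)-p_\infty\|\le\dfrac m\sigma\, r(0)\exp(-c\sigma^2t/m)$.*

*In particular, for every $\delta>0$:*

- *With the uniform quantizer, the agents stop in finite time, and $|e_k(p_\infty)|\le\delta/2$ for all $k$.*
- *With the logarithmic quantizer, the agents converge exponentially to fixed positions, and $e(p_\infty)=0$.*

The two bullet points contain [1, Theorem 1]. The radius $\eta$ does not depend on the quantizer. The proof rests on the following estimate.

**Lemma 3.** *Let $p$ be a solution of (3) on $[0,T)$ along which (2) holds with a constant $\sigma>0$. Then $r$ is nonincreasing, and $p$ is constant from any time at which $r=a$. At almost every time with $r>a$,*

$$-\dot r\ \ge\ \frac\sigma m\|\dot p\|\ \ge\ \frac{\sigma^2}m\,q(r^-). \tag{7}$$

*Consequently,*

$$\int_t^T\|\dot p(\tau)\|\,d\tau\le\frac m\sigma\big(r(t)-a\big)\qquad(0\le t<T). \tag{8}$$

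*Proof.* By (5), $V$ is nonincreasing, and hence so is $r$. Once $r=a$, the energy $V$ is zero and stays zero, so (5) gives $\dot p=0$ almost everywhere thereafter.

On the initial interval where $r>a$, the function $r(t)$ is locally Lipschitz and $w:=q(r^-)$ is positive. By (6), some edge has $|e_k|\ge r$. For this edge, (4) and the symmetry of $K$ give $|u_k|\ge q(|e_k|^-)\ge w$. Therefore (2) yields

$$\|\dot p\|\ge\sigma\|u\|\ge\sigma w .$$

Lemma 2, applied to $V=m\Phi(r)$, gives $\dot V=mw\dot r$. Comparing with (5),

$$-\dot r=\frac{\|\dot p\|^2}{mw}\ \ge\ \frac\sigma m\|\dot p\|\ \ge\ \frac{\sigma^2}{m}w ,$$

which is (7). Integrating the first inequality gives (8), since there is no motion after $r$ reaches $a$. ∎

*Proof of Theorem 1.*

*Confinement.* Since $e(p^*)\in F$, (1) and (6) give $r(0)-a\le\sqrt2\,\|p(0)-p^*\|$. As long as the solution remains in $U$, (8) implies

$$\|p(t)-p^*\|\le\Big(1+\frac{\sqrt2\,m}{\sigma}\Big)\|p(0)-p^*\|<\varepsilon .$$

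So the solution never reaches the boundary of $U$. As $U$ is a compact subset of $N$, the solution is defined for all $t\ge0$.

*The limit.* By (8) the trajectory has finite length, so it converges to some $p_\infty$, and $r(t)$ decreases to $r_\infty=r(p_\infty)$. If $r_\infty>a$, then (7) gives $\dot r\le-\sigma^2q(r_\infty^-)/m<0$ for almost all $t\ge0$. This contradicts $r\ge a$. Hence $r_\infty=a$, that is, $e(p_\infty)\in F$.

*Rates.* While $r>a$ we have $q(r^-)\ge q(a^+)$. Under the hypothesis of (a), inequality (7) therefore brings $r$ to $a$ by the stated time, and the agents then stop. Under the hypothesis of (b), we have $a=0$ and $\dot r\le-(c\sigma^2/m)r$ almost everywhere. Thus $r(t)\le r(0)\exp(-c\sigma^2t/m)$, and (8) gives the claim.

*The two quantizers.* For $q_u$ we have $a=\delta/2$ and $q_u(a^+)=\delta$, so (a) applies. For $q_l$, the bound $q_u(y)\ge y-\delta/2$ gives $q_l(x)\ge\exp(-\delta/2)\,x$ for $x\ge0$, so $a=0$ and (b) applies. ∎

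**Remark 1 (Sublevel sets).** In [1], closeness to the target is expressed through a sublevel set of $V$ on which the formation is rigid. The proof covers every initial condition in such a set. Let $\Omega$ be a connected component of $\{p:V(p)\le\rho\}$ consisting of infinitesimally and minimally rigid configurations. The graph is connected and the edge lengths are bounded on $\Omega$, so the closed set $\Omega\subset N$ is compact up to translations. Hence

$$\bar\lambda_{\min}:=\min_{\Omega}\lambda_{\min}(JJ^\top)>0 .$$

By (5), a solution starting in $\Omega$ stays there. Lemma 3 applies with $\sigma^2=\bar\lambda_{\min}$, and (8) keeps the solution in a compact subset of $\Omega$. This replaces the confinement step. The remaining steps are unchanged, so the conclusions of Theorem 1 hold with this $\sigma$ and with $\Omega$ in place of $U$.

**Remark 2 (Congruence).** An infinitesimally rigid framework is rigid [19]: every sufficiently close configuration with the same edge lengths is congruent to it. Thus, if $p^*$ is a target and $\varepsilon$ is small enough, a limit $p_\infty\in U$ with $e(p_\infty)=0$ is congruent to $p^*$.

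## 4 A special quantizer: binary distance information

Suppose that each agent knows only the signs of its distance errors. We recover [1, Theorem 2], with the same time bound.

**Theorem 2.** *Let $q=\operatorname{sign}$, and let $p^*$ be an infinitesimally and minimally rigid target. Suppose that $\|p(0)-p^*\|<\eta$, or that $p(0)$ lies in a set $\Omega$ as in Remark 1. Then every maximal solution of (3) is at rest with $e=0$ for all*

$$t\ge\|e(0)\|_1/\lambda ,$$

*where $\lambda$ is any positive lower bound for $\lambda_{\min}(JJ^\top)$ along the solution. One may take $\lambda=\sigma^2$ in the first case and $\lambda=\bar\lambda_{\min}$ in the second.*

*Proof.* The signum function is admissible, with $a=0$, $q(0^+)=1$ and $\Phi(x)=|x|$. Hence $mr=\|e\|_1$. Apply Theorem 1(a) or Remark 1. The time bound uses $\sigma$ only through Lemma 3, where we may take $\sigma=\sqrt\lambda$. ∎

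## 5 Asymmetric uniform quantizer

The quantizer $q_u^*(x)=\delta\lfloor x/\delta\rfloor$ always rounds down. Shifting the desired distances reduces it to an admissible quantizer.

**Theorem 3.** *Let $p^*$ be an infinitesimally and minimally rigid target, and let $\delta>0$. Every maximal solution of (3) with $q=q_u^*$ and $\|p(0)-p^*\|<\eta$ stops in finite time at a configuration with $e_k\in[0,\delta]$ for all $k$.*

*Proof.* The function $\tilde q(x)=q_u^*(x+\delta/2)$ agrees with $q_u$ except at its jumps. It is admissible, with $a=\delta/2$ and $\tilde q(a^+)=\delta$. Replace each $d_k$ by $d_k+\delta/2$. The new errors are $\tilde e_k=e_k-\delta/2$, the Jacobian is unchanged, and $q_u^*(e)=\tilde q(\tilde e)$. Since $\|\tilde e(p^*)\|_\infty=\delta/2=a$, Theorem 1(a) applies. The solution therefore stops in finite time with $|e_k-\delta/2|\le\delta/2$ for all $k$. ∎

This is [1, Theorem 3], with the local hypotheses that are implicit there written out. Example 2 shows that locality cannot be dropped.

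## 6 Illustrative examples

**Example 1 (Equality).** For two agents joined by one edge, $m=1$, $JJ^\top=2$ and $r=\max\{a,|e_1|\}$. When $r>a$ and $q$ is continuous at $r$, we have $\dot r=-2q(r)$ and $\|\dot p\|=\sqrt2\,q(r)$. Both inequalities in (7) are then equalities, with $\sigma=\sqrt2$. For $q=\operatorname{sign}$, the settling time is exactly $|e_1(0)|/2$, so the bound in Theorem 2 is attained.

**Example 2 (Locality).** Let the target be an equilateral triangle of side $6$, and let $\delta=0.5$. Place the agents on a line at coordinates $0$, $4.1$ and $8.2$. The errors are $-1.9$, $-1.9$ and $2.2$. Both $q_u$ and $q_u^*$ are continuous at these values and map them to $-2$, $-2$ and $2$. All three velocities vanish, so this is an equilibrium whose errors lie outside the dead zone.

## 7 Concluding remarks

The three local convergence theorems of [1] for infinitesimally and minimally rigid targets follow from the single estimate (7). Rigidity enters the estimate only through the lower bound (2), and the quantizer only through its monotonicity and symmetry. The same argument provides a radius of attraction independent of the quantizer, an explicit settling time for uniform quantization, and an exponential rate for the positions under logarithmic quantization.
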